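# On block sampling Kaczmarz–Motzkin methods and a dimension-free Helly-type theorem for correlated convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent systems of $m$ convex inequalities in $\mathbb R^n$ that are correlated in the following sense. At every point, the subgradients of the violated constraints lie within distance $L$ of an $s$-dimensional subspace, which may vary with the point.

We first prove a Helly-type theorem. Relax the constraints by independent random tolerances in $[t/2,t]$, drawn from an explicit law, and project a point at distance $R$ from the solution set onto the relaxed system. The expected number of active constraints is then at most $2s+1+4\log(1+m)L^2R^2/t^2$. This bound involves neither $n$ nor the size of the subgradients inside the subspace. It is sharp up to a constant and the logarithm.

We then derive global linear convergence rates that are free of the same two quantities. For exact projections onto $\beta\ge 8s/p$ uniformly sampled constraints, we assume that a fraction $p$ of the residuals bounds the distance to the solution set. For a reweighted Kaczmarz–Motzkin variant, the ordinary error bound with known constants suffices. For linear constraints with $s=1$, under the fractional error bound, we also obtain such a rate for the two-set extrapolation used by Zhang, Bao, Li and Wang. All rates count block projections, not arithmetic operations.

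## 1 Introduction

Consider the convex system

$$\text{find } x\in C=\{x\in\mathbb R^n:\ f_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex, $C\neq\emptyset$, and both $m$ and $n$ are large. This form covers nonnegative convex equations, linear equations (through absolute values) and membership in closed convex sets (through distance functions). Locally it also covers equations with the componentwise tangential cone condition; see Remark 2.

Zhang, Bao, Li and Wang [1] combined a sampling Kaczmarz–Motzkin step for nonlinear equations with random projections onto convex constraints. Their PSKM method projects onto one constraint. Their APSKM method uses two constraints and the extrapolation of Qin and Etesami [2]. They proved the same rate for both methods, but in their experiments the advantage of APSKM grew as the constraints became more correlated. This raises a general question: when does handling a few sampled constraints together make correlation harmless?

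For linear equations the answer is well developed. Needell and Ward [3] analysed pairs of coherent rows. Dereziński and Rebrova [4] and Dereziński and Yang [5] showed that suitable random blocks remove the leading singular values from the rate. These proofs estimate an expected projection matrix, which has no counterpart for inequalities or curved sets.

For convex constraints, random and minibatch projections are studied in [6–10]. The framework of [8] admits blocks through an abstract regularity constant. The explicit bounds known to us, however, use the full Lipschitz constant or the regularity constant of the single constraints. For a fixed block size they degenerate on the correlated systems of Section 4.

A second line of work counts the constraints that determine the solution of a convex program. Helly's theorem bounds this number by $n$. That bound underlies Clarkson's algorithm [11, 12] and the scenario approach [13]. It improves under exact low-rank structure [14]. Core sets and no-dimensional Helly theorems [15, 16] replace $n$ by a quantity that depends on the accuracy and, in our setting, on the full Lipschitz constant. A correlated system in high dimension fits neither case: its rank is only approximately low, and its Lipschitz constant is large.

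In this paper we assume that at each point the subgradients of the violated constraints lie within distance $L$ of an $s$-dimensional subspace. The subspace is unknown and may vary with the point, so there need not be a fixed change of variables that removes the correlation. We prove four results.

1. **Active constraints (Theorem 1).** After the constraints are relaxed by suitable random tolerances of size $t$, the projection of a point at distance $R$ from $C$ has $O(1+s+L^2R^2t^{-2}\log(1+m))$ active constraints in expectation. No error bound or smoothness is needed. The theorem extends to strongly convex objectives and gives a scenario bound that does not involve $n$ (Corollary 1).

2. **Uniform blocks (Theorem 2).** Suppose that at each infeasible point a fraction $p$ of the residuals is at least $\gamma$ times the distance to $C$. Projection onto $\beta\ge8s/p$ uniformly sampled constraints then contracts the mean squared distance by the factor $1-\rho$, where
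$$\rho^{-1}=8+\frac{32\log(1+4/p)\,L^2}{\beta p\gamma^2}.$$

3. **Reweighted blocks (Theorem 3).** Suppose only that $\max_if_i\ge\gamma\operatorname{dist}(\cdot,C)$ outside $C$, and put $d=2s+1+64\log(1+m)L^2/\gamma^2$. Given $d$, $\gamma$ and a bound on the initial distance, $O(d\log m)$ projections onto $O(d^2)$ constraints reduce that bound by a constant factor with high probability.

4. **The APSKM step (Theorem 4).** For linear equalities and inequalities with $s=1$, under the error bound in item 2, the extrapolation in [1] has a rate of order at least $p^2\min\{1,\gamma^2/L^2\}$.

The main idea is to count active constraints through the curvature of the optimal value as a function of the tolerances. Related devices are the exponential right-hand-side perturbations of Kelner and Spielman [17] and the curvature estimates for perturbed value functions in online learning [18]. The exchangeability and reweighting arguments come from [11–13, 19]. To our knowledge, Theorem 1 and the resulting rates for convex systems are new.

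We count an exact block projection as one step. It is a quadratic program for linear constraints and a convex program with few constraints in general. Corollary 2 treats linearized blocks, but only locally. For linear equations we do not supersede [4, 5], which use the average spectral tail and need no parameter $p$.

Section 2 contains the Helly-type theorem and the uniform block method. Section 3 treats the two variants. Section 4 gives examples and lower bounds, and Section 5 concludes. Two elementary lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $P_D$ for the projection onto a closed convex set $D$, and $\log$ for the natural logarithm. We put $C_i=\{f_i\le0\}$. For a list $S=(i_1,\dots,i_\beta)$, in which repetitions are allowed, we put $C_S=\bigcap_jC_{i_j}$.

## 2 The block sampling Kaczmarz method

### 2.1 The BSK method

For two hyperplanes, the extrapolation in APSKM returns the projection onto their intersection. Its natural extension to $\beta$ constraints is the following classical block iteration.

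**Algorithm 1.** The block sampling Kaczmarz (BSK) method

*Require:* $x_0$ and a block size $\beta\ge1$. For $k=1,2,\dots$:

1. Draw a list $S_k$ of $\beta$ independent uniform indices from $\{1,\dots,m\}$.
2. Set $x_k=P_{C_{S_k}}(x_{k-1})$.

The method uses no tolerances and no information about the correlation. Random tolerances enter only its analysis.

### 2.2 Convergence analysis of the BSK method

Fix $x^*\in C$, and let $X$ be the closed ball with centre $x^*$ and radius $\|x_0-x^*\|$. We begin with two definitions and three lemmas.

**Definition 1.** Let $s\ge0$ be an integer and $L>0$. The system has *$s$-width at most $L$* on a set $Y$ if the following holds. For every $z\in Y$ and every choice of $g_i\in\partial f_i(z)$, there is a subspace $V$ with $\dim V\le s$ such that
$$\operatorname{dist}(g_i,V)\le L\quad\text{for all $i$ with } f_i(z)>0 .$$

For $s=0$ this is the usual bound on subgradients. For $s\ge1$ it places no restriction on their components in $V$.

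**Definition 2.** Let $t>0$, $M\ge1$ and $\Lambda=\log(1+M)$. The *tolerance law* $\mathcal T(t,M)$ is the law of
$$\tau=\frac t2\Big(1+\frac{\log(1+MU)}{\Lambda}\Big)\in[t/2,t],$$
where $U$ is uniform on $[0,1]$.

The first lemma records standard properties of projections.

**Lemma 1.** Let $D\supseteq C$ be closed and convex. Then $\|P_Dx-c\|^2\le\|x-c\|^2-\operatorname{dist}^2(x,D)$ for all $c\in D$. In particular $P_D(X)\subseteq X$ and
$$\operatorname{dist}^2(P_Dx,C)\le\operatorname{dist}^2(x,C)-\operatorname{dist}^2(x,D).\tag{2}$$
If a sequence is generated by such projections and $\operatorname{dist}(x_k,C)\to0$, then it converges to some $x_\infty\in C$, and $\|x_k-x_\infty\|\le2\operatorname{dist}(x_k,C)$.

**Lemma 2.** Let $g_1,\dots,g_N$ lie within distance $L>0$ of a subspace of dimension at most $s$. Let $h_j$ be the distance from $g_j$ to the span of the other vectors. With the convention $1/0=\infty$,
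$$N\le2s+L^2\sum_{j=1}^Nh_j^{-2}.$$

For a convex function $\psi$ of one variable, put
$$D\psi(u)=\liminf_{\delta\downarrow0}\frac{\psi(u+\delta)+\psi(u-\delta)-2\psi(u)}{\delta^2}\in[0,\infty].$$

**Lemma 3.** Let $\psi:(0,\infty)\to\mathbb R$ be convex and nonincreasing, and let $\tau,U$ be as in Definition 2. Then
$$E\big[\mathbf 1_{\{U\ge1/M\}}D\psi(\tau)\big]\le\frac{4\Lambda}{t}\,E[-\psi'(\tau)].$$

Lemmas 2 and 3 are proved in the Appendix.

#### 2.2.1 Convergence analysis I: the number of active constraints

**Assumption 1.**

(i) $F:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed and $1$-strongly convex, and $C\cap\operatorname{dom}F\ne\emptyset$.

(ii) The system has $s$-width at most $L$ on $\operatorname{dom}F$.

For a list $S=(i_1,\dots,i_\beta)$ and $\tau\in[0,\infty)^\beta$, consider
$$\varphi(\tau)=\min\{F(z):\ f_{i_j}(z)\le\tau_j,\ j=1,\dots,\beta\}.\tag{3}$$
The minimizer $z(\tau)$ is unique. The function $\varphi$ is finite, convex and nonincreasing in each variable. Both $\varphi$ and $z$ are continuous on $(0,\infty)^\beta$.

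Call position $j$ *active* if $f_{i_j}(z(\tau))=\tau_j$. Let $N(\tau)$ be the number of active positions, and put
$$\Delta_S=\varphi(0)-\varphi(t,\dots,t)\le\min_CF-\min F .$$

**Theorem 1.** Let Assumption 1 hold, let $S$ be any list of length $\beta$, and let $\tau_1,\dots,\tau_\beta$ be independent with law $\mathcal T(t,M)$. Then
$$E\,N(\tau)\le2s+\frac\beta M+8\log(1+M)\,\frac{L^2\Delta_S}{t^2}.\tag{4}$$

*Proof.* **Step 1: a lower bound for the value function.** Fix $\tau\in[t/2,t]^\beta$ and write $z=z(\tau)$. Every point of $C\cap\operatorname{dom}F$ satisfies the constraints of (3) strictly. Hence there are multipliers $\lambda_j\ge0$, supported on the active positions, and subgradients $g_j\in\partial f_{i_j}(z)$, such that $-\sum_j\lambda_jg_j\in\partial F(z)$.

Let $\mu\ge0$ be any vector supported on the active positions, and let $y$ be feasible for (3) with tolerances $\tau'\ge0$. Strong convexity of $F$ and convexity of the constraints give
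$$F(y)\ge F(z)-\sum_j\lambda_j\langle g_j,y-z\rangle+\tfrac12\|y-z\|^2,$$
$$0\ge\sum_j\mu_j\big(\tau_j-\tau_j'+\langle g_j,y-z\rangle\big).$$
Add these inequalities and minimize the resulting quadratic in $y-z$. This yields
$$\varphi(\tau')\ge\varphi(\tau)+\langle\mu,\tau-\tau'\rangle-\tfrac12\Big\|\sum_j(\mu_j-\lambda_j)g_j\Big\|^2.\tag{5}$$

The choice $\mu=\lambda$ shows that $-\lambda\in\partial\varphi(\tau)$. Thus $\lambda_j=-\partial_j\varphi(\tau)$ for almost every $\tau$. Taking also $\tau'=0$ and using $t/2\le\tau_j\le t$, we obtain
$$\sum_j\lambda_j\le\frac2t\big(\varphi(0)-\varphi(\tau)\big)\le\frac{2\Delta_S}{t}.\tag{6}$$

**Step 2: active positions have positive multipliers.** Let $z^{(j)}$ solve (3) with the $j$th constraint deleted. It does not depend on $\tau_j$. If $\lambda_j=0$, then $z$ satisfies the optimality conditions of the reduced problem, so $z=z^{(j)}$. This has two consequences. First,
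$$f_{i_j}(z^{(j)})>\tau_j\ \Longrightarrow\ j\text{ is active}.\tag{7}$$
Second, an active position with $\lambda_j=0$ satisfies $\tau_j=f_{i_j}(z^{(j)})$, which has probability zero.

Almost surely, therefore, every active position has $\lambda_j>0$. Almost surely the $\tau_j$ are also distinct, so distinct active positions carry distinct indices $i_j$. Step 3 is carried out on this event.

**Step 3: many active positions force curvature.** Let $U_j$ be the uniform variable that generates $\tau_j$, and let $A$ be the set of active positions with $U_j\ge1/M$. For $j\in A$, let $h_j$ be the distance from $g_j$ to $\operatorname{span}\{g_l:l\in A\setminus\{j\}\}$. For every $j$, let $D_j(\tau)$ denote $D$ applied to $\varphi$ in its $j$th variable. We claim that
$$D_j(\tau)\ge h_j^{-2}\qquad(j\in A).\tag{8}$$

Choose a vector $c$ supported on $A$ with $c_j=1$ and $\|\sum_lc_lg_l\|=h_j$. Fix $K>0$. For small $|\delta|$, the vector $\mu=\lambda-K\delta c$ is nonnegative by Step 2. Apply (5) with $\tau'=\tau+\delta e_j$, where $e_j$ is the $j$th coordinate vector:
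$$\varphi(\tau+\delta e_j)\ge\varphi(\tau)-\lambda_j\delta+\big(K-\tfrac12K^2h_j^2\big)\delta^2 .$$
Adding the inequalities for $\delta$ and $-\delta$ gives $D_j(\tau)\ge2K-K^2h_j^2$. The supremum over $K>0$ is $h_j^{-2}$, which proves (8).

For $j\in A$ we have $f_{i_j}(z)=\tau_j>0$, and the indices $i_j$ are distinct. So Definition 1 applies to the vectors $g_j$, $j\in A$. Lemma 2 and (8) now give
$$N(\tau)\le\#\{j:U_j<1/M\}+2s+L^2\sum_{j=1}^\beta\mathbf 1_{\{U_j\ge1/M\}}D_j(\tau).\tag{9}$$
Both sides are measurable functions of $\tau$ and do not involve the choice of subgradients.

**Step 4: averaging.** The first term on the right of (9) has mean $\beta/M$. For each $j$, condition on the other tolerances and apply Lemma 3. Together with (6), this gives
$$\sum_jE\big[\mathbf 1_{\{U_j\ge1/M\}}D_j(\tau)\big]\le\frac{4\Lambda}{t}\,E\sum_j\big(-\partial_j\varphi(\tau)\big)\le\frac{8\Lambda\Delta_S}{t^2}.$$
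Taking expectations in (9) proves (4). ∎

**Corollary 1.** Let Assumption 1 hold, and let $\pi$ be a probability distribution on $\{1,\dots,m\}$. Draw $S=(i_1,\dots,i_\beta)$ independently from $\pi$, together with independent tolerances from $\mathcal T(t,M)$. Let $z$ solve (3) with only the first $\beta-1$ constraints. Then $F(z)\le\min_CF$ and
$$E\,\pi\{i:f_i(z)>t\}\le\frac1M+\frac1\beta\Big(2s+8\log(1+M)\frac{L^2\,E\Delta_S}{t^2}\Big).\tag{10}$$

*Proof.* The first claim holds because every point of $C$ is feasible. The left side of (10) equals the probability that $f_{i_\beta}(z)>t$. By (7), this event forces position $\beta$ to be active in the problem with all $\beta$ constraints. The pairs $(i_j,\tau_j)$ are exchangeable, so position $\beta$ is active with probability $EN/\beta$. Now apply Theorem 1 conditionally on $S$. ∎

**Remark 1.**

(1) For $x\in X$, let $F_x(z)=\frac12\|z-x\|^2$ on $X$ and $F_x=\infty$ elsewhere. By Lemma 1, problem (3) with $F=F_x$ is the ordinary projection onto the relaxed constraints, and $\Delta_S\le\frac12\operatorname{dist}^2(x,C_S)$. For the full system, with $M=m$ and $R=\operatorname{dist}(x,C)$, Theorem 1 reads
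$$EN\le2s+1+4\log(1+m)\,L^2R^2/t^2.\tag{11}$$
Since the multipliers are supported on the active constraints, these constraints alone determine the projection.

(2) The classical scenario bound for $\beta-1$ samples is $n/\beta$ [13]. With $M=\beta$, Corollary 1 replaces $n$ by a quantity that does not involve the dimension. In return, violations of size at most $t$ are accepted.

#### 2.2.2 Convergence analysis II: the rate

**Assumption 2.**

(i) The system has $s$-width at most $L$ on $X$.

(ii) There are $\gamma>0$ and $p\in(0,1]$ such that, for every $z\in X\setminus C$, at least $pm$ indices satisfy $f_i(z)\ge\gamma\operatorname{dist}(z,C)$.

For $p=1/m$, part (ii) is the ordinary error bound.

**Lemma 4.** Let Assumption 2(i) hold, and let $x\in X$, $r,t>0$ and $p\in(0,1]$. Suppose that every $z\in X$ with $\|z-x\|<r$ has $f_i(z)>t$ for at least $pm$ indices. If $S$ consists of $\beta\ge\max\{1,8s/p\}$ independent uniform indices, then
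$$E\operatorname{dist}^2(x,C_S)\ge\Big(\frac2{r^2}+\frac{8\log(1+4/p)L^2}{\beta pt^2}\Big)^{-1}.$$

*Proof.* Put $\Phi=E\operatorname{dist}^2(x,C_S)$. Apply Corollary 1 with $F=F_x$, uniform $\pi$ and $M=4/p$. The resulting point $z$ lies in $X$ and satisfies $\|z-x\|\le\operatorname{dist}(x,C_S)$.

By Markov's inequality, $\|z-x\|<r$ with probability at least $1-\Phi/r^2$. Since $E\Delta_S\le\Phi/2$ and $2s/\beta\le p/4$, inequality (10) gives
$$p\Big(1-\frac\Phi{r^2}\Big)\le\frac p4+\frac p4+\frac{4\log(1+4/p)L^2\,\Phi}{\beta t^2}.$$
Solving for $\Phi$ proves the lemma. ∎

**Theorem 2.** Let Assumption 2 hold, and let $\beta\ge\max\{1,8s/p\}$. The BSK iterates converge almost surely to a point of $C$, and
$$E\operatorname{dist}^2(x_k,C)\le(1-\rho)^k\operatorname{dist}^2(x_0,C),\qquad\rho=\Big(8+\frac{32\log(1+4/p)L^2}{\beta p\gamma^2}\Big)^{-1}.$$

*Proof.* Condition on $x=x_{k-1}\in X$, and suppose that $R=\operatorname{dist}(x,C)>0$. If $z\in X$ and $\|z-x\|<R/2$, then $\operatorname{dist}(z,C)>R/2$. Hence at least $pm$ residuals at $z$ exceed $\gamma R/2$.

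Lemma 4 with $r=R/2$ and $t=\gamma R/2$ gives $E\operatorname{dist}^2(x,C_{S_k})\ge\rho R^2$. By (2), the conditional mean of $\operatorname{dist}^2(x_k,C)$ is at most $(1-\rho)R^2$, and iteration gives the stated bound. The distances are nonincreasing, so they tend to zero almost surely. Lemma 1 gives convergence of the iterates. ∎

Near the solution set, the constraints in a block may be replaced by their linearizations.

**Corollary 2.** Let Assumption 2(ii) hold, and let each $f_i$ have a $K$-Lipschitz gradient. Suppose that at each point of $X$ all $m$ gradients lie within distance $L$ of an $s$-dimensional subspace. In Algorithm 1, replace $C_{S_k}$ by
$$\{z:\ f_i(x_{k-1})+\langle\nabla f_i(x_{k-1}),z-x_{k-1}\rangle\le0,\ i\in S_k\}.$$
If $\operatorname{dist}(x_0,C)\le2\gamma/K$ and $\beta\ge\max\{1,8s/p\}$, then the conclusion of Theorem 2 holds with $128$ in place of $32$.

*Proof.* The linearizations at $x=x_{k-1}$ are affine minorants of the $f_i$. They form a system of $s$-width at most $L$ whose solution set contains $C$. By (2), $R=\operatorname{dist}(x,C)\le2\gamma/K$ at every iteration.

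For $\|z-x\|<R/2$, the linearization error is at most $KR^2/8\le\gamma R/4$. Lemma 4 therefore applies to the linearized system with $r=R/2$ and $t=\gamma R/4$. Conclude as in Theorem 2. ∎

**Remark 2.** Algorithm 1 depends only on the sets $C_i$, so Theorem 2 may be applied to any convex description of them. Suppose that an equation $h(z)=0$ satisfies the tangential cone condition of [1], with constant $\eta<1/2$, on a ball containing its solution $x^*$. Then
$$|h(z)-\langle\nabla h(x^*),z-x^*\rangle|\le\eta|h(z)|$$
on that ball. There the equation is equivalent to the convex constraint $|\langle\nabla h(x^*),z-x^*\rangle|\le0$.

## 3 The variants of the BSK method

When only a few constraints are violated, $p$ can be as small as $1/m$, and Theorem 2 then asks for blocks that are too large. The first variant removes this restriction. The second is the two-set step of APSKM.

### 3.1 The RBSKM method

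We use the residuals to guide the sampling, by the weight doubling of Clarkson [11] in the unconditional form of [19]. Among the blocks tried in a stage we accept the one farthest from the current point, which is Motzkin's rule applied to blocks.

**Algorithm 2.** The reweighted block sampling Kaczmarz–Motzkin (RBSKM) method

*Require:* $x_0$, $R_0>0$, $\gamma$, $d$ and $\delta\in(0,1)$. Put $\beta=\lceil6d^2\rceil$ and $R_k=(3/4)^{k/2}R_0$. For $k=1,2,\dots$:

1. Set $t=\gamma R_{k-1}/4$ and $w_1=\dots=w_m=1$.
2. Perform $T_k=\lceil2d\log(mk(k+1)/\delta)\rceil$ rounds of the following steps.
   - Draw $i_1,\dots,i_\beta$ independently with probabilities proportional to $w_i$.
   - Draw $\tau_1,\dots,\tau_\beta$ independently from $\mathcal T(t,m)$.
   - Compute the projection $z$ of $x_{k-1}$ onto $\{y:f_{i_j}(y)\le\tau_j,\ j=1,\dots,\beta\}$.
   - Double $w_i$ for every $i$ with $f_i(z)>t$.
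3. Let $x_k$ be a point farthest from $x_{k-1}$ among these $T_k$ projections.

Each round uses one block projection and one evaluation of all $m$ residuals.

#### 3.1.1 Convergence analysis of the RBSKM method

**Theorem 3.** Let Assumption 2 hold with $p=1/m$. Suppose that
$$R_0\ge\operatorname{dist}(x_0,C),\qquad d\ge2s+1+64\log(1+m)\frac{L^2}{\gamma^2},\qquad\beta=\lceil6d^2\rceil\le m.$$
With probability at least $1-\delta$, the RBSKM iterates converge to a point of $C$ and satisfy
$$\operatorname{dist}(x_k,C)\le(3/4)^{k/2}R_0\quad\text{for all }k.$$

If $\beta>m$, the whole system fits into one block, so this case needs no sampling.

*Proof.* All computed points lie in $X$ by Lemma 1. Condition on the stages before stage $k$. Write $x=x_{k-1}$, $R=R_{k-1}$ and $a=\operatorname{dist}(x,C)$, and suppose that $a\le R$.

Call a round *successful* if $\|z-x\|\ge a-R/2$. If some round is successful, then (2) gives
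$$\operatorname{dist}^2(x_k,C)\le a^2-\max\{a-R/2,0\}^2\le\tfrac34R^2 .$$
It therefore suffices to show that all rounds fail with probability at most $\delta/(k(k+1))$.

*A small set of constraints detects every failure.* Apply (11) to the full system with the law $\mathcal T(2t,m)$. Since $2t=\gamma R/2$, there is a vector $\bar\tau\in[t,2t]^m$ whose active set $B$ satisfies
$$|B|\le2s+1+16\log(1+m)L^2/\gamma^2\le d.$$
Let $\bar z$ be the corresponding projection of $x$. All its residuals are at most $2t$, so $\operatorname{dist}(\bar z,C)\le R/2$. Hence $\|\bar z-x\|\ge a-R/2$.

The point $\bar z$ also minimizes $F_x$ subject only to $f_i\le\bar\tau_i$, $i\in B$. So any $z\in X$ with $f_i(z)\le t$ for all $i\in B$ satisfies $\|z-x\|\ge a-R/2$. Thus each unsuccessful round doubles at least one weight in $B$. If all rounds fail, the final total weight $W=\sum_iw_i$ is at least $2^{T_k/d}$.

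*The total weight grows slowly.* Condition on the weights at the start of a round, and let $\pi$ be the normalized weights. Apply Corollary 1 with $\beta+1$ in place of $\beta$, with $M=m$, and with $\Delta_S\le R^2/2$. It gives
$$E\,\pi\{i:f_i(z)>t\}\le\frac1m+\frac{2s+64\log(1+m)L^2/\gamma^2}{\beta+1}\le\frac d\beta\le\frac1{6d}.$$
A round multiplies the total weight by $1+\pi\{i:f_i(z)>t\}$. Hence $EW\le m\,e^{T_k/(6d)}$.

By Markov's inequality and $\log2-\frac16>\frac12$, all rounds fail with probability at most
$$m\,e^{T_k/(6d)}\,2^{-T_k/d}\le m\,e^{-T_k/(2d)}\le\frac{\delta}{k(k+1)}.$$
These bounds sum to $\delta$. Lemma 1 gives convergence of the iterates. ∎

### 3.2 The APSKM method

For indices $i,j$ and a point $x$, put $u=P_{C_i}x$, $v=P_{C_j}u$ and $w=P_{C_i}v$. Define $T_{ij}x=u$ if $v=u$, and otherwise
$$T_{ij}x=u+\lambda(w-u),\qquad\lambda=\frac{\|u-v\|^2}{\langle u-w,u-v\rangle}.$$
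With independent uniform $i$ and $j$, this is the constraint stage of APSKM [1, Algorithm 3], with its numerical safeguard replaced by the exact test $v=u$. It is known [1, Lemma 8], [2] that
$$\|T_{ij}x-c\|\le\|x-c\|\quad\text{for all }c\in C_i\cap C_j.\tag{12}$$

#### 3.2.1 Convergence analysis of the APSKM method

The constants of Theorem 2 do not reach $\beta=2$ when $s=1$. For linear constraints we can treat this case directly.

**Lemma 5.** Let each of $C_i,C_j$ be a halfspace or a hyperplane, with $C_i\cap C_j\ne\emptyset$. If $x\notin C_i$, then $T_{ij}x=P_{C_i\cap C_j}(P_{C_i}x)$.

*Proof.* Let $H_i,H_j$ be the boundary hyperplanes, so that $u\in H_i$. If $v=u$, the claim is clear. If $v\ne u$ and $v\in C_i$, then $w=v$, $\lambda=1$ and $T_{ij}x=v=P_{C_i\cap C_j}u$.

In the remaining case $v\in H_j$ and $w\in H_i$. We have $w\ne u$. Otherwise, for $c\in C_i\cap C_j$, adding $\langle u-v,c-v\rangle\le0$ and $\langle v-u,c-u\rangle\le0$ would give $u=v$. Since $v-w$ is orthogonal to $u-w$, it follows that $\lambda=\|u-v\|^2/\|u-w\|^2>0$.

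The point $y=T_{ij}x$ lies on the line through $u$ and $w$, so $y\in H_i$. It satisfies $\langle y-v,u-v\rangle=0$, so $y\in H_j$. Finally,
$$u-y=\lambda(u-v)+\lambda(v-w)$$
is a sum of outer normals to $C_j$ and $C_i$ at $y$. Hence $y=P_{C_i\cap C_j}u$. ∎

**Theorem 4.** Let each $f_i(z)$ be $\langle a_i,z\rangle-b_i$ or its absolute value, with $a_i\neq0$. Suppose that all $a_i$ lie within distance $L$ of one line through the origin, and that Assumption 2(ii) holds on all of $\mathbb R^n$. Then, for every $x\in\mathbb R^n$ and $c\in C$,
$$E\|T_{ij}x-c\|^2\le\|x-c\|^2-\frac{p^2}{64}\min\Big\{1,\frac{\gamma^2}{L^2}\Big\}\operatorname{dist}^2(x,C).$$

*Proof.* By (12) we may assume $R=\operatorname{dist}(x,C)>0$. Put $t=\gamma R/2$, and let $e$ be a unit vector spanning the line.

Each $f_i$ is the maximum of one or two affine pieces. Let $I_\pm(\sigma)$ be the set of indices that have a piece $\ell$ with $\pm\langle\nabla\ell,e\rangle\ge0$ and $\ell(x+\sigma e)\ge t$. If $i\in I_\pm(\sigma)$, $y\in C_i$ and $\pm(\langle y-x,e\rangle-\sigma)\ge0$, then
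$$0\ge\ell(y)\ge t-L\|y-x\|.\tag{13}$$

For $|\sigma|\le R/2$, Assumption 2(ii) gives $|I_+(\sigma)|+|I_-(\sigma)|\ge pm$. The closed sets
$$J_\pm=\{\sigma\in[-R/2,R/2]:|I_\pm(\sigma)|\ge pm/2\}$$
therefore cover the interval. There are two cases.

- The sets meet at some $\sigma$. By (13), every pair in $I_+(\sigma)\times I_-(\sigma)$ has $\operatorname{dist}(x,C_i\cap C_j)\ge t/L$.
- The sets are disjoint. By connectedness one of them, say $J_+$, is the whole interval. By (13), every $i\in I_+(-R/2)$ has $\operatorname{dist}(x,C_i)\ge\min\{R/2,t/L\}$. For $J_-$ use $\sigma=R/2$.

In both cases
$$E\operatorname{dist}^2(x,C_i\cap C_j)\ge\frac{p^2}{16}\min\{1,\gamma^2/L^2\}R^2.\tag{14}$$

If this distance is positive, then $x\notin C_i$ or $x\notin C_j$. By symmetry, the event $x\notin C_i$ carries at least half of the expectation in (14). On that event, Lemmas 1 and 5 give
$$\|x-c\|^2-\|T_{ij}x-c\|^2\ge\|x-u\|^2+\|u-T_{ij}x\|^2\ge\tfrac12\operatorname{dist}^2(x,C_i\cap C_j).$$
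On its complement we use (12). Taking expectations completes the proof. ∎

## 4 Examples and sharpness

The examples in this section are analytic. No numerical experiments are reported.

### 4.1 Correlated systems

**Problem 1.** Let $f_i(z)=|\langle a_i,z-x^*\rangle|$, where the entries of the $a_i$ are independent and uniform on $[\xi,1]$, $0<\xi<1$. This is the distribution tested in [1], but we take $m$ to be at least a large constant times $n$.

Write $a_i=\frac{1+\xi}2\mathbf 1+(1-\xi)y_i$, with $y_i$ uniform on $[-\frac12,\frac12]^n$. The $1$-width is at most $L=(1-\xi)\sqrt n/2$. For a unit vector $h$, the density of $\langle y_i,h\rangle$ is at most $\sqrt2$ by Ball's theorem [20]. Hence
$$\Pr\{|\langle a_i,h\rangle|<(1-\xi)/12\}<1/4.$$
Slabs have VC dimension $O(n)$. By uniform convergence, Assumption 2(ii) holds with high probability for $p=1/2$ and $\gamma=(1-\xi)/12$.

Thus $L^2/\gamma^2=36n$ for every $\xi$. Theorem 2 gives $\rho$ of order $\beta/n$ for $16\le\beta\le n$, and Theorem 4 gives a rate of order $1/n$. These one-step rates have the best possible order, because the expected projection onto the span of $\beta$ rows has trace at most $\beta$.

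Single projections behave differently. The sine of the angle between any two rows is at most $(1-\xi)/\xi$. So under any selection rule, each single projection after the first removes at most a fraction $(1-\xi)^2/\xi^2$ of the squared error. The advantage of blocks is unbounded as $\xi\to1$.

**Problem 2.** Let $G_1,\dots,G_s$ be differentiable convex functions with $G_l(x^*)=0$ and $\max_lG_l\ge0$ everywhere. Split the indices into $s$ groups of equal size. For $i$ in group $l$ and $\varepsilon>0$, put
$$f_i(z)=G_l(z)+\varepsilon|\langle y_i,z-x^*\rangle|.$$
Suppose that $\|y_i\|\le\sqrt n/2$ and that, for every $h$, at least half of each group satisfies $|\langle y_i,h\rangle|\ge\|h\|/12$. Large random groups have this property, as in Problem 1.

Then Assumption 2 holds with $L=\varepsilon\sqrt n/2$, $\gamma=\varepsilon/12$ and $p=1/(2s)$. The rate in Theorem 2 is independent of $\varepsilon$ and of the functions $G_l$. Here $V=\operatorname{span}\{\nabla G_l(z)\}$, which in general turns with $z$.

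**Problem 3.** Let $f_i(z)=f(z,\omega_i)$ with $\omega_i\in[-1,1]$, where $f$ is convex and differentiable in $z$. Suppose that, for each $z\in X$, the map $\omega\mapsto\nabla_zf(z,\omega)$ extends analytically to the Bernstein ellipse of parameter $\varrho>1$, with norm at most $K$.

Truncating its Chebyshev series after $s$ terms shows that the $s$-width is at most $2K\varrho^{1-s}/(\varrho-1)$. Choose $s$ so that the last term of (11) is at most one. Then
$$EN=O_\varrho\big(\log(2+KR/t)+\log\log(3+m)\big)$$
in every dimension $n$.

### 4.2 Lower bounds

**Both main terms of (11) are needed.** Let $m=n>s$ and $x=0$. Put $f_i(z)=2t-Kz_i$ for $i\le s$ and $f_i(z)=2t-Lz_i$ for $i>s$. The $s$-width is at most $L$, and all $m$ constraints are active for every $\tau\in[0,t]^m$. As $K\to\infty$ we have $s+L^2R^2/(4t^2)\to m$. So (11) is sharp up to a constant and the logarithm, for any choice of tolerances in $[0,t]$.

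**A common tolerance does not suffice.** In $\mathbb R^{m+1}$, let $f_i(z)=1-z_0-\varepsilon z_i$ and $x=0$. The $1$-width is at most $\varepsilon$, and $R\le1$. With any common tolerance below $1$, all $m$ constraints are active by symmetry. With random tolerances, (11) gives $EN\le3+o(1)$ as $\varepsilon\to0$.

**Blocks must be larger than $s$.** Let
$$f_i(z',z'')=|K\langle u_i,z'\rangle+\langle v_i,z''\rangle|,\qquad z'\in\mathbb R^s,\quad K\ge1,$$
where $C=\{0\}$ and any $s$ of the $u_i$ are linearly independent. The constants $L,\gamma,p$ for $K=1$ remain valid for all $K\ge1$. From a point $(0,z'')$, any $s$ of the equations can be satisfied by changing $z'$ by $O(1/K)$. Hence no one-step contraction factor below $1$ that depends only on $s,L,\gamma,p$ can hold for $\beta\le s$.

## 5 Conclusions

For a convex system of $s$-width at most $L$, random tolerances of size $t$ make a projection depend, in expectation, on about $s+L^2R^2/t^2$ constraints, up to a logarithm. Under an error bound, this gives global linear rates for block projection methods that do not depend on the size of the subgradients in the $s$ dominant directions, even when those directions vary from point to point. For linear constraints with one dominant direction, the APSKM extrapolation has the same property.

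Two questions remain open. One is whether the block size $O(d^2)$ in Theorem 3 can be reduced to $O(d)$. The other is which additional structure would allow a global version of Corollary 2.

## Appendix

### A. Proof of Lemma 2

We may assume that $N>s$. We may also assume that the vectors are linearly independent, since otherwise some $h_j$ vanishes.

Let $G$ be their Gram matrix. The Schur complement formula gives $(G^{-1})_{jj}=h_j^{-2}$. By the Eckart–Young theorem, the $N-s$ smallest eigenvalues of $G$ have sum at most $NL^2$. The Cauchy–Schwarz inequality then yields
$$\sum_jh_j^{-2}=\operatorname{tr}G^{-1}\ge\frac{(N-s)^2}{NL^2}\ge\frac{N-2s}{L^2}.\qquad∎$$

### B. Proof of Lemma 3

On $[t/2,t]$, the distribution function and density of $\tau$ are
$$Q(u)=\frac{e^{\Lambda(2u/t-1)}-1}{M},\qquad q(u)=\frac{2\Lambda}{t}\Big(Q(u)+\frac1M\Big),$$
and $U=Q(\tau)$. Hence $q\le(4\Lambda/t)Q$ wherever $Q\ge1/M$.

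The right derivative $\psi'_+$ is nondecreasing and nonpositive. It is differentiable almost everywhere, and its derivative equals $D\psi$ at each such point. Lebesgue's inequality for monotone functions gives
$$\int_v^tD\psi(u)\,du\le\psi'_+(t)-\psi'_+(v)\le-\psi_+'(v).$$
By Tonelli's theorem,
$$
\begin{aligned}
E\big[\mathbf 1_{\{U\ge1/M\}}D\psi(\tau)\big]
&\le\frac{4\Lambda}t\int_{t/2}^tQ(u)D\psi(u)\,du\\
&=\frac{4\Lambda}t\int_{t/2}^tq(v)\int_v^tD\psi(u)\,du\,dv
\le\frac{4\Lambda}t\,E[-\psi'(\tau)].\qquad∎
\end{aligned}
$$
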